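\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\newcommand{\Hp}{\mathcal{H}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{named}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}

\title{Certifying the Convergence of Thompson Sampling\\ from Its Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An observer who sees only the actions of a Thompson sampling agent is known to recover the optimal action in the limit. We show that he can also certify his conclusions in finite time, without knowing the prior, the reward model or any reward. For example, any 39 consecutive real-valued actions bracket the optimal one with probability at least $0.95$, however much the agent learns while playing them. We then determine how many steps the observer must lag behind the agent. For one confidence set with error $\delta$, the optimal lag is $1/\delta$ up to a single step. For naming the optimal action at a stopping time, it is $\log t/\log\frac{1}{1-\delta}$ to first order. For sets that are correct at all large times, a lag $n(t)$ is achievable if and only if $\sum_t n(t)^{-2}<\infty$. One procedure attains all three limits, and the lower bounds hold for every observer.
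\end{abstract}

\section{Introduction}\label{intro}

A Thompson sampling agent \cite{ts} draws each action from her posterior distribution of the optimal action. The policy has sub-linear Bayesian regret in many bandit problems \cite{rv14,rv16}. Kalkanl\i{} and \"Ozg\"ur \cite{ko20} showed that on a countable action set, sub-linear regret forces the empirical distribution of the actions to converge to a point mass at the optimal action. They pointed out that this gives an outside observer a strongly consistent estimator that needs no knowledge of the problem. Their result is asymptotic, so at no finite time does it tell the observer whether to trust his estimate.

Other work on inference from a bandit learner gives the observer more information. Guo et al.\ \cite{guo22} estimate mean rewards from the actions of a known elimination or upper confidence bound algorithm. Petriconi, Menet and Vernade \cite{pmv26} recover the internal gap estimates of a randomized Gaussian learner, given her prior covariance, the noise variance and estimates of her sampling probabilities. The Bayesian stopping rule studied by Shang et al.\ \cite{sh20} uses the posterior, and Han's asymptotic confidence intervals under Thompson sampling \cite{han26} use the rewards.

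In this paper we ask whether the uninformed observer of \cite{ko20} can know when he is right, and how long after the agent he can know it. If the posterior never changed, the actions and the optimal action would be exchangeable. Ranks would then give confidence sets, as in conformal prediction \cite{vgs05} and its recent application to posterior samples \cite{bhr25}. Extensions of this argument to non-exchangeable samples pay a total variation penalty \cite{bcrt23,bhr25}, which can be vacuous here because a single reward may transform the posterior.

We show that learning costs nothing at the extreme rank, and costs at most a factor of two, which is sharp, at the other ranks. We then find the optimal lag of the observer in three tasks. It is constant for a single confidence set, logarithmic for a stopping rule, and slightly above $\sqrt t$ for confidence sets that hold at all times. We know of no earlier finite-time guarantee or lower bound for this observer.

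\section{Problem Setup}

\subsection{The Multi-Armed Bandit Problem}

We use the model of \cite{ko20}, but let the action set be any complete separable metric space $(\Ac,d)$. At time $t\in\mathbb Z^+$ the agent plays $A_t$ and receives
\[
Y_{A_t,t}=g(\theta^*,A_t,W_t).
\]
Here $g$ is measurable, the parameter $\theta^*$ is drawn from a prior on a standard Borel space $\Theta$, and the noise variables $W_t$ are i.i.d.\ and independent of $\theta^*$. The mean reward is $f(\theta,a)=\Ex[g(\theta,a,W_1)]$. The optimal action is $A^*=A^*(\theta^*)$, where $A^*(\theta)$ is a fixed measurable maximizer of $f(\theta,\cdot)$. We call these data a \emph{problem on $\Ac$}. Its Bayesian regret is
\[
\mathrm{Reg}(T)=\sum_{t=1}^T\Ex[f(\theta^*,A^*)-f(\theta^*,A_t)].
\]

The \emph{countable setting} is that of \cite{ko20}: $\Ac=\{a_1,a_2,\dots\}$ is countable, ties are resolved in favor of the smallest index, and $\Ex[\sup_a|Y_{a,t}|]<\infty$. In this setting we assume $|\Ac|\ge2$ and use the discrete metric.

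\subsection{Thompson Sampling}

Let $\Hp_t$ be the $\sigma$-field generated by the first $t$ actions and rewards, and let $\mu_t$ be the conditional law of $A^*$ given $\Hp_t$. The agent draws $A_t$ from $\mu_{t-1}$ using fresh randomness. Therefore
\begin{equation}\label{ts}
\text{given }\Hp_{t-1},\quad A_t\text{ and }A^*\text{ are independent with common law }\mu_{t-1}.
\end{equation}
This is also the starting point of \cite{rv14,rv16}. By the tower property,
\begin{equation}\label{cid}
\Prob(A_j\in\cdot\mid\Hp_t)=\mu_t\qquad\text{for all }j>t.
\end{equation}
Equation \eqref{cid} is the martingale property used in \cite{ko20}. It says that the actions are conditionally identically distributed in the sense of \cite{bpr04}. All probabilities in this paper include the draw of $\theta^*$ from the agent's prior.

\subsection{Observers and Their Lag}

An observer knows $\Ac$, sees the actions, and must use the same rule in every problem on $\Ac$. He could always be correct by reporting all of $\Ac$, so we require him to keep up with the agent. A \emph{lag} is a nondecreasing function $n:\mathbb Z^+\to\{2,3,\dots\}$.

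A \emph{reporting observer} chooses, for each $t\ge1$, a set $C_t\subseteq\Ac$ as a function of $A_1,\dots,A_{t+n(t)}$, with a Borel graph. He \emph{has lag $n$} if there is a constant $L\in[1,\infty)$ such that, in every problem on $\Ac$ and for every $t$,
\begin{equation}\label{lag}
\diam C_t\le L\,\diam(\supp\mu_t)\quad\text{a.s.}
\end{equation}
Thus, if the agent is certain at time $t$ that $A^*$ lies in a small set, the observer must report a comparably small set $n(t)$ steps later.

In the countable setting, an \emph{announcing observer} has a stopping time $\tau$ for the action sequence, at which he names an action $\hat A$ determined by $A_1,\dots,A_\tau$. His \emph{error} is $\Prob(\tau<\infty,\hat A\ne A^*)$. He \emph{has lag $n$} if, in every problem and for every $t\ge1$,
\begin{equation}\label{lag2}
\tau\le t+n(t)\quad\text{a.s. on }\{\mu_t\text{ is a point mass}\}.
\end{equation}

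These requirements are weak, which strengthens the lower bounds. The observers that we construct also satisfy the stronger pathwise bounds \eqref{size} and \eqref{pigeon}, which are informative even if the agent is never certain of anything.

\section{Main Results}

A sequence of \emph{scores} consists of random functions $s_j:\Ac\to\mathbb R$, where $s_j$ is jointly measurable with respect to $\Hp_{j-1}$ and the Borel sets of $\Ac$. The score may therefore be refitted at every step. With $I_B$ denoting the indicator of $B$, define
\[
B_j=\{a\in\Ac:s_j(a)\le s_j(A_j)\},\qquad R_{t,m}=\sum_{j=t+1}^{t+m}I_{B_j}(A^*).
\]
For a fixed score, $R_{t,m}$ is the rank of $A^*$ among $m$ consecutive actions, counted from the top. If there is no learning and there are no ties, it is uniform on $\{0,\dots,m\}$. Our first result compares the general case with this one.

\begin{theorem}\label{rank}
Let $t\ge0$ and $m\ge1$, and let $Z$ be uniform on $\{0,\dots,m\}$.
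\begin{enumerate}
\item[(i)] For every problem, all scores and every nonincreasing convex $\varphi$, we have $\Ex[\varphi(R_{t,m})\mid\Hp_t]\le\Ex[\varphi(Z)]$ a.s. For every integer $k\ge1$,
\begin{equation}\label{tail}
\Prob(R_{t,m}<k\mid\Hp_t)\le\frac{2k-1}{m+1}\quad\text{a.s.}
\end{equation}
\item[(ii)] For every $\eta\in(0,1)$ there is a $k_0$ with the following property. Whenever $k\ge k_0$ and $m\ge2k$, some problem on $[0,1]$ with $s_j(a)=a$ has $\Prob(R_{0,m}<k)\ge(2-\eta)k/m$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{p1}.

Exchangeability would give $k/(m+1)$ in \eqref{tail}. So the usual rank guarantee survives intact for $k=1$, and can fail by a factor approaching two for large $k$. The passage from a convex order bound to a factor of two is familiar from posterior predictive $p$-values \cite{meng94,rl14}. The martingale property \eqref{cid} alone does not imply the theorem. If $A_1$ were uniform on $[0,1]$ and $A^*=A_2=A_3=\dots=A_1+\epsilon \pmod 1$, then \eqref{cid} would hold, but $\Prob(A^*>A_1)=1-\epsilon$.

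\begin{corollary}\label{bracket}
If $\Ac\subseteq\mathbb R$, then in every problem
\[
\Prob\Big(\min_{t<j\le t+m}A_j\le A^*\le\max_{t<j\le t+m}A_j\ \Big|\ \Hp_t\Big)\ge\frac{m-1}{m+1}\quad\text{a.s.}
\]
\end{corollary}
\begin{proof}
Apply \eqref{tail} with $k=1$ to the scores $a$ and $-a$.
\end{proof}

On a general action set we use $s_j(a)=d(a,A_{j-1})$. Around each action the observer draws the ball that just reaches the next action, and he reports the union
\[
\widehat C_t=\bigcup_{j=t+2}^{t+n(t)}\{a:d(a,A_{j-1})\le d(A_j,A_{j-1})\}.
\]
The triangle inequality gives
\begin{equation}\label{size}
\diam\widehat C_t\le3\diam\{A_{t+1},\dots,A_{t+n(t)}\}\le6\max_{t<j\le t+n(t)}d(A_j,A^*).
\end{equation}
By \eqref{cid}, these actions lie in $\supp\mu_t$ almost surely, so this observer has lag $n$ with $L=3$.

Bound \eqref{size} also ties the size of the set to the agent's own errors. For instance, let $\Ac$ be a Euclidean unit sphere and $f(\theta,a)=\langle\theta,a\rangle$. The regret of $a$ is then $\|\theta^*\|\,d(a,A^*)^2/2$, so a constant lag $n$ gives
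\[
\sum_{t=1}^T\Ex\big[\|\theta^*\|(\diam\widehat C_t)^2\big]\le72\,n\,\mathrm{Reg}(T+n).
\]

We now turn to optimality, beginning with a single report.

\begin{theorem}\label{one}
Let $n$ be a lag and $t\ge1$.
\begin{enumerate}
\item[(i)] In every problem, $\Prob(A^*\notin\widehat C_t\mid\Hp_t)\le1/n(t)$ a.s.
\item[(ii)] For every reporting observer with lag $n$ on $[0,1]$, the supremum of $\Prob(A^*\notin C_t)$ over problems is at least $1/(n(t)+1)$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{p2}. For error $\delta$, a lag $n(t)\ge1/\delta$ therefore suffices in every dimension, while $n(t)\ge1/\delta-1$ is necessary already on the line.

In the countable setting, $\widehat C_t$ is a single point exactly when the actions in its window coincide. Announcing that point at the first opportunity gives the \emph{run rule}
\[
\hat\tau=\inf\{t+n(t):t\ge1,\ A_{t+1}=\dots=A_{t+n(t)}\},\qquad\hat A=A_{\hat\tau}.
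\]
It has lag $n$ by \eqref{cid}.

\begin{theorem}\label{stop}
Consider the countable setting. Let $\delta\in(0,1/2)$ and $c_\delta=1/\log\frac1{1-\delta}$.
\begin{enumerate}
\item[(i)] For every problem and every $q\in[1/2,1)$, the error of the run rule is at most
\begin{equation}\label{runbound}
1-q+\sum_{t\ge1}q^{\,n(t)-1}.
\end{equation}
In particular, for every $c>c_\delta$ there is an integer $b$ such that the lag $n(t)=\lceil c\log t\rceil+b$ gives error at most $\delta$ in every problem.
\item[(ii)] If $n(t)=O(\log t)$ and $\mathrm{Reg}(T)=o(T)$, then $\hat\tau<\infty$ a.s.
\item[(iii)] If $\liminf_t n(t)/\log t<c_\delta$, then every announcing observer with lag $n$ has error greater than $\delta$ in some problem.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{p3}.

Under the same hypothesis as \cite{ko20}, the observer can thus stop after finitely many steps and name the optimal action with any prescribed confidence. Taking $q=1-\delta/2$ in \eqref{runbound} shows that $n(t)=1+\lceil\frac2\delta\log\frac{4t^2}\delta\rceil$ is an explicit choice. The rule stops quickly when the agent makes few mistakes. If $M_T$ of the first $T$ actions differ from $A^*$, the pigeonhole principle gives
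\begin{equation}\label{pigeon}
\hat\tau\le T\quad\text{whenever}\quad(M_T+1)\,n(T)<T.
\end{equation}

Accepting a hypothesis that survives a long run is an old device in learning theory \cite{ang88}. There the hypothesis is tested against true labels, whereas here it is tested only against the learner's own guesses. Low regret alone does not justify this. Playing one fixed action for any finite number of steps before starting Thompson sampling preserves sub-linear regret, and can trigger a false announcement.

Finally, suppose that the observer keeps reporting and wants all his reports to be correct. The lag is then much longer.

\begin{theorem}\label{all}
Let $n$ be a lag.
\begin{enumerate}
\item[(i)] For every problem, all scores and every $t_0\ge1$,
\begin{equation}\label{unif}
\Prob\Big(A^*\notin\bigcup_{j=t+2}^{t+n(t)}B_j\ \text{ for some }t\ge t_0\Big)\le\frac2{n(t_0)}+\sum_{t>t_0}\frac3{n(t)^2}.
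\end{equation}
In particular, if $\sum_tn(t)^{-2}<\infty$, then almost surely $A^*\in\widehat C_t$ for all large $t$.
\item[(ii)] If $\sum_tn(t)^{-2}=\infty$, there is a problem on $[0,1]$, depending only on $n$, in which every reporting observer with lag $n$ almost surely has $A^*\notin C_t$ for infinitely many $t$.
\end{enumerate}
\end{theorem}
The proof is in Section \ref{p4}.

For large $b$, the lag $\lceil b\sqrt t\log(t+1)\rceil$ makes all reports simultaneously correct with probability at least $1-\delta$. A lag of order $\sqrt{t\log t}$ is too short for any observer. The theorem also determines how long Thompson sampling can stay on one side of the optimum.

\begin{corollary}\label{side}
Let $\Ac=[0,1]$ and let $n$ be a lag. Consider the event that, for infinitely many $t$, the actions $A_{t+1},\dots,A_{t+n(t)}$ all lie strictly on the same side of $A^*$. If $\sum_tn(t)^{-2}<\infty$, this event has probability zero in every problem. Otherwise it has probability one in some problem.
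\end{corollary}
\begin{proof}
For the first claim, apply \eqref{unif} to the scores $a$ and $-a$. For the second, apply Theorem \ref{all}(ii) to the convex hull of the window, which satisfies \eqref{lag} with $L=1$.
\end{proof}

Every problem used in our lower bounds has bounded rewards and bounded total regret. Promising the observer that the regret is sub-linear would therefore not help him.

\section{Conclusion}

The actions of a Thompson sampling agent carry enough information to certify their own convergence. Depending on whether the observer wants one confidence set, one announcement or a sequence of correct reports, he must lag behind the agent by a constant, a logarithm or roughly a square root of the elapsed time. The guarantees are Bayesian and assume exact sampling from a correctly specified posterior. The lower bounds are worst-case statements, and their rewards are designed to release information on a schedule. We do not determine the optimal lag for an observer who is promised a narrower class, such as smooth mean rewards with Gaussian noise.

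\section{Proofs}

We prove the lower bounds for deterministic observers. Each one uses \eqref{lag} or \eqref{lag2} in only countably many problems, whose choice depends on the observer only through $n$ and $L$. They therefore extend to randomized observers by conditioning on the observer's independent seed. All $\sigma$-fields are completed.

\subsection{Proof of Theorem \ref{rank}}\label{p1}

Enlarge the probability space by i.i.d.\ uniform variables $V_j$ on $[0,1]$, independent of everything else, and set
\begin{equation}\label{U}
U_j=\mu_{j-1}\{a:s_j(a)>s_j(A_j)\}+V_j\,\mu_{j-1}\{a:s_j(a)=s_j(A_j)\}.
\end{equation}
The first claim of the next lemma is the classical sequential probability integral transform \cite{ros52}, with randomized ties. The second claim is the one that drives our bounds. It allows us to choose, with hindsight, the steps at which $U_j$ was smallest.

\begin{lemma}\label{key}
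For every $t\ge0$, the variables $(U_j)_{j>t}$ are i.i.d.\ uniform on $[0,1]$ and independent of $\Hp_t$. Moreover, for every $j>t$,
\begin{equation}\label{hind}
\Prob\big(A^*\notin B_j\mid\Hp_t,\,U_{t+1},U_{t+2},\dots\big)\le U_j\quad\text{a.s.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Fc_j=\Hp_j\vee\sigma(V_1,\dots,V_j)$. By \eqref{ts}, given $\Fc_{j-1}$ the variables $A^*$, $A_j$ and $V_j$ are independent, and the first two have law $\mu_{j-1}$. Hence $U_j$ is uniform given $\Fc_{j-1}\vee\sigma(A^*)$. Since $U_j$ is $\Fc_j$-measurable, induction shows that for every $j\ge0$ the sequence $(U_i)_{i>j}$ is i.i.d.\ uniform and independent of $\Fc_j\vee\sigma(A^*)$. This proves the first claim.

The $\sigma$-field $\Fc_j\vee\sigma(A^*)$ contains both the event $\{A^*\notin B_j\}$ and $\Hp_t\vee\sigma(U_{t+1},\dots,U_j)$. We may therefore drop $(U_i)_{i>j}$ from the conditioning in \eqref{hind}. What remains is contained in $\Fc_{j-1}\vee\sigma(A_j,V_j)$. Given this larger $\sigma$-field, $B_j$ is fixed and $A^*$ has law $\mu_{j-1}$, so the event has probability $\mu_{j-1}(B_j^c)\le U_j$. The tower property gives \eqref{hind}.
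\end{proof}

\paragraph{Part (i).} Fix $r\in\{1,\dots,m\}$. Let $J$ consist of the $r$ indices in $\{t+1,\dots,t+m\}$ with the smallest values of $U_j$. Then $(r-R_{t,m})_+\le\sum_{j\in J}I_{B_j^c}(A^*)$. The set $J$ is a function of the $U_j$, and the $i$th smallest of $m$ uniforms has mean $i/(m+1)$. So Lemma \ref{key} yields
\begin{equation}\label{hinge}
\Ex[(r-R_{t,m})_+\mid\Hp_t]\le\Ex\Big[\sum_{j\in J}U_j\Big]=\sum_{i=1}^r\frac i{m+1}=\Ex[(r-Z)_+].
\end{equation}
On $\{0,\dots,m\}$, every nonincreasing convex function is a constant plus a nonnegative combination of the functions $(r-\cdot)_+$. This proves the comparison.

Bound \eqref{tail} is trivial if $2k-1>m$. Otherwise take $r=2k-1$. The right-hand side of \eqref{hinge} is then $k(2k-1)/(m+1)$, and $(r-R_{t,m})_+\ge k$ on $\{R_{t,m}<k\}$. Markov's inequality gives \eqref{tail}.

\paragraph{Part (ii).} We need a bandit that releases the digits of $A^*$ on a prescribed schedule. Let
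\[
K=\Big\{\sum_{i\ge1}\beta_i3^{-i^2}:\beta_i\in\{0,1\}\Big\}\subset[0,1].
\]
Suppose that the digit sequences of $a,a'\in K$ first differ at position $i$, where $a$ has the digit $1$. Since $\sum_{l>i}3^{-l^2}\le\frac123^{-i^2}$, we have
\begin{equation}\label{sep}
\tfrac12\,3^{-i^2}\le a-a'\le\tfrac32\,3^{-i^2}.
\end{equation}
Thus the digits $\beta_i(a)$ are well defined, and the order on $K$ is lexicographic.

\begin{lemma}\label{lock}
For odd $i$, choose any $q_i\in(0,1)$ and $\rho_i\in\mathbb Z^+$. For even $i$, let $q_i=1/2$ and let $\rho_i$ be the exponent of $2$ in $i$. There is a problem on $[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] $A^*\in K$, and the digits $\beta_i(A^*)$ are independent $\mathrm{Bernoulli}(q_i)$ variables.
\item[(b)] $\mu_t$ is the conditional law of $A^*$ given the digits with $\rho_i\le t$.
\item[(c)] The actions lie in $K$ and can be realized as
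\[
\beta_i(A_t)=\begin{cases}\beta_i(A^*)&\text{if }t>\rho_i,\\ \xi_{i,t}&\text{if }t\le\rho_i,\end{cases}
\]
where the $\xi_{i,t}\sim\mathrm{Bernoulli}(q_i)$ are independent of each other and of $A^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
The function $g$ cannot depend on time, so we use the even digits as a combination lock that opens one stage per step. Call the infinite set of even $i$ with $\rho_i=\ell$ the \emph{$\ell$th key}. Let $\Theta=K$, with the prior in (a). For $a,\theta\in K$, let $\ell(a,\theta)$ be the first key on which their digits differ, or $\infty$ if there is none. Define the noiseless reward
\[
g(\theta,a)=\begin{cases}
0&\text{if }a=\theta,\\
-2^{-\ell}\Big(1+\sum_{i:\rho_i\le\ell}\beta_i(\theta)3^{-i^2}\Big)&\text{if }a\in K\text{ and }\ell=\ell(a,\theta)<\infty,\\
-1&\text{otherwise.}
\end{cases}
\]
Then $A^*=\theta^*$ is the unique optimal action.

Suppose that (c) holds before time $t$, and that $\Hp_{t-1}$ is generated by the past actions and the digits of $A^*$ with $\rho_i<t$. This is true for $t=1$. The remaining digits of $A^*$ are independent of $\Hp_{t-1}$. Hence (b) holds at time $t-1$ and (c) holds at time $t$. The action $A_t$ has its first $t-1$ keys right. Its $t$th key is an independent guess at infinitely many fair bits, and so is almost surely wrong. Therefore $\ell(A_t,\theta^*)=t$ a.s., and the reward is a one-to-one function of the digits with $\rho_i\le t$. This completes the induction. The regret at step $t$ is at most $2^{1-t}$.
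\end{proof}

Apply the lemma with $q_1=(2-\eta/2)k/m$ and $\rho_1=m$, and with $q_i=1/2$ and $\rho_i=\lfloor\log_2i\rfloor$ for odd $i\ge3$. Let $\Gamma_t$ consist of $2^t$ and the odd integers between $2^t$ and $2^{t+1}$. The sets $\Gamma_t$ are disjoint, and $|\Gamma_t|\ge t$. Every $i\notin\Gamma_t$ with $2\le i<2^{t+1}$ has $\rho_i<t$, so $A_t$ and $A^*$ agree at these positions.

For $t\le m$, let $X_t$ be the indicator of the event that $\xi_{1,t}=1$ and that $(\xi_{i,t})_{i\in\Gamma_t}$ is lexicographically at least $(\beta_i(A^*))_{i\in\Gamma_t}$. If $\beta_1(A^*)=1$, then $A_t\ge A^*$ implies $X_t=1$, and hence $R_{0,m}\le\sum_{t\le m}X_t$. The $X_t$ are independent of each other and of $\beta_1(A^*)$, and
\[
\sum_{t\le m}\Ex[X_t]=\sum_{t\le m}\frac{q_1}2\big(1+2^{-|\Gamma_t|}\big)\le\Big(1-\frac\eta4\Big)k+1.
\]
The variance of their sum is at most $k+1$. For $k>4/\eta$, Chebyshev's inequality gives
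\[
\Prob(R_{0,m}<k)\ge q_1\Big(1-\frac{k+1}{(\eta k/4-1)^2}\Big).
\]
This is at least $(2-\eta)k/m$ once $k$ is large in terms of $\eta$. \qed

\subsection{Proof of Theorem \ref{one}}\label{p2}

Part (i) follows from \eqref{tail} with $k=1$, applied to $R_{t+1,n(t)-1}$ for the scores $s_j(a)=d(a,A_{j-1})$.

For part (ii), we use a problem in which the agent has probably learned nothing, although every window of actions could be the result of her having learned something.

\begin{lemma}\label{hint}
Let $\nu$ be a probability measure with finite support $F\subseteq\Ac$, and let $\epsilon\in(0,1/2)$. There is a problem on $\Ac$ with the following properties for every $T$.
\begin{enumerate}
\item[(a)] There is an event $Q_T$ of probability $(1-2\epsilon)^T$, given which $A^*,A_1,\dots,A_T$ are i.i.d.\ with law $\nu$.
\item[(b)] For all $1\le t<T$ and $y_1,\dots,y_T\in F$, with positive probability $(A_1,\dots,A_T)=(y_1,\dots,y_T)$ and $\supp\mu_t=\{y_{t+1},\dots,y_T\}$.
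\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta^*\sim\nu$, and label the nonempty subsets of $F$ by distinct positive integers. At each step the noise selects one of three rewards.
\begin{itemize}
\item With probability $1-2\epsilon$, the reward is $0$.
\item With probability $\epsilon$, it is $-1$ if the action equals $\theta^*$, and $-2$ otherwise.
\item With probability $\epsilon$, a uniformly random $S\subseteq F$ is drawn, and the reward is the label of whichever of $S$ and $F\setminus S$ contains $\theta^*$.
\end{itemize}
Only the second case depends on the action, so $A^*=\theta^*$. The regret is bounded because the label of $\{\theta^*\}$ appears after a geometric time.

A zero reward carries no information about $\theta^*$. So (a) holds with $Q_T$ the event that the first $T$ rewards vanish. For (b), let $S=\{y_{t+1},\dots,y_T\}$. With positive probability, the reward at time $t$ is the label of $S$ and all other rewards up to time $T$ vanish. Given this event, $\mu_t=\nu(\cdot\mid S)$. The first $t$ actions are then independent draws from $\nu$, and the next $T-t$ are independent draws from $\nu(\cdot\mid S)$.
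\end{proof}

Fix an observer with constant $L$. Let $\nu$ be uniform on the points $x_i=(L+2)^{i-N}$, $1\le i\le N$, and let $T=t+n(t)$. Consider any action path in $F^T$, and let $x_h$ be the largest of its last $n(t)$ entries. Lemma \ref{hint}(b) and \eqref{lag} force $\diam C_t\le Lx_h$ on this path.

A point $x_i$ with $i>h$ is at distance at least $(L+1)x_{i-1}>Lx_h$ from every other point of $F$. So $C_t\cap F$ is either a single point or a subset of $\{x_1,\dots,x_h\}$. In both cases $|C_t\cap F|\le h$. By Lemma \ref{hint}(a),
\[
\Prob(A^*\notin C_t)\ge(1-2\epsilon)^T\,\Ex[1-h/N],
\]
where $h$ is now the maximum of $n(t)$ independent uniform draws from $\{1,\dots,N\}$. As $\epsilon\to0$ and $N\to\infty$, the right-hand side tends to $1/(n(t)+1)$. \qed

\subsection{Proof of Theorem \ref{stop}}\label{p3}

\paragraph{Part (i).} Write $p_t(a)=\mu_t(\{a\})$. Call step $j$ \emph{confident} if $p_{j-1}(A_j)\ge q$. Call time $t$ \emph{marked} if there is a confident step $j\le t$ with $A_j=A_{j+1}=\dots=A_t$. Time $0$ is unmarked.

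We first bound the probability of stopping at an unmarked time. For $j\ge2$, the conditional probability given $\Hp_{j-1}$ that $A_j=A_{j-1}$ and step $j$ is not confident is at most $q$. If $\hat\tau=t+n(t)$ is unmarked, this event occurs at each of the steps $t+2,\dots,t+n(t)$. Hence
\begin{equation}\label{unmarked}
\Prob(\hat\tau<\infty,\ \hat\tau\text{ is unmarked})\le\sum_{t\ge1}q^{\,n(t)-1}.
\end{equation}

For marked times we construct a supermartingale. Let
\[
w_t=\min\Big\{1-q,\ \inf_a\,(1-p_t(a))\Big\},\qquad
\Phi_t=\begin{cases}1-p_t(A_t)&\text{if $t$ is marked},\\ w_t&\text{otherwise}.\end{cases}
\]
Note that $0\le w_t\le\Phi_t$. Put $\Hp_t^+=\Hp_t\vee\sigma(A_{t+1})$. This $\sigma$-field determines whether $t+1$ is marked, and \eqref{ts} gives $\Ex[p_{t+1}(a)\mid\Hp_t^+]=p_t(a)$ for every $a$. There are three cases.
\begin{itemize}
\item If $t+1$ is unmarked, then $\Ex[\Phi_{t+1}\mid\Hp_t^+]\le w_t$, because $w_{t+1}$ is an infimum of affine functions of $p_{t+1}$.
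\item If step $t+1$ is confident, then $A_{t+1}$ maximizes $p_t$, because $q\ge1/2$. Hence $\Ex[\Phi_{t+1}\mid\Hp_t^+]=1-p_t(A_{t+1})=w_t$.
\item If $t+1$ is marked but step $t+1$ is not confident, then $t$ is marked and $A_{t+1}=A_t$. Hence $\Ex[\Phi_{t+1}\mid\Hp_t^+]=1-p_t(A_t)=\Phi_t$.
\end{itemize}
So $(\Phi_t)$ is a nonnegative supermartingale with $\Phi_0\le1-q$. At a marked time, $\Phi_t=\Prob(A_t\ne A^*\mid\Hp_t)$. Optional stopping gives
\[
\Prob(\hat\tau<\infty,\ \hat\tau\text{ is marked},\ A_{\hat\tau}\ne A^*)\le\Ex[\Phi_{\hat\tau};\,\hat\tau<\infty]\le1-q.
\]
Adding \eqref{unmarked} proves \eqref{runbound}.

If $c>c_\delta$, choose $q$ with $1-\delta<q<e^{-1/c}$. Then $1-q<\delta$ and $\sum_tq^{c\log t}<\infty$, so \eqref{runbound} is at most $\delta$ for large $b$.

\medskip
The other two parts use a standard fact about long runs, in the spirit of \cite{er70}.

\begin{lemma}\label{runs}
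Consider independent trials with success probability $q\in(0,1)$, and a lag with $\liminf_tn(t)/\log t<1/\log(1/q)$. Almost surely, there are infinitely many $t$ for which the trials $t+1,\dots,t+n(t)$ all succeed.
\end{lemma}
\begin{proof}
There is a $c>0$ with $\gamma=c\log(1/q)<1$ such that $n(T)\le c\log T$ for infinitely many $T$. Fix $t_0$ and take such a $T>t_0$. Consider the disjoint blocks $\{t+1,\dots,t+n(T)\}$ for $t=t_0,t_0+n(T),\dots$ up to $T$. There are at least $(T-t_0)/(c\log T)$ of them. Each contains $\{t+1,\dots,t+n(t)\}$, and each consists entirely of successes with probability at least $T^{-\gamma}$. The probability that none does is at most $\exp(-(T-t_0)T^{-\gamma}/(c\log T))$, which tends to $0$. So almost surely a suitable $t\ge t_0$ exists, for every $t_0$.
\end{proof}

\paragraph{Part (ii).} We use the following convergence theorem.

\begin{named}{Theorem 2 of \cite{ko20}}
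In the countable setting, if $\mathrm{Reg}(T)=o(T)$, then $\mu_t(B)\to I_B(A^*)$ a.s.\ for every $B\subseteq\Ac$.
\end{named}

Since $n(t)=O(\log t)$, Lemma \ref{runs} applies for some $q<1$. Fix $a\in\Ac$ and define $U_j$ by \eqref{U} with $s_j=I_{\{a\}}$. Then $A_j\ne a$ implies $U_j\ge p_{j-1}(a)$. Almost surely on $\{A^*=a\}$, the quoted theorem gives $p_{j-1}(a)>q$ for all large $j$. For these $j$, the event $U_j\le q$ forces $A_j=a$. By Lemma \ref{key}, the events $\{U_j\le q\}$ are independent trials with success probability $q$. Lemma \ref{runs} now shows that $\hat\tau<\infty$ a.s.\ on $\{A^*=a\}$. A countable union over $a$ completes this part.

\paragraph{Part (iii).} By assumption, Lemma \ref{runs} applies for some $q\in(1/2,1-\delta)$. Use the problem of Lemma \ref{hint} with $\nu(\{a_1\})=q$ and $\nu(\{a_2\})=1-q$. Suppose that a path in $\{a_1,a_2\}^T$ is constant on $\{t+1,\dots,t+n(t)\}$ for some $t\ge1$ with $t+n(t)\le T$. Then Lemma \ref{hint}(b), applied with horizon $t+n(t)$, and \eqref{lag2} force $\tau\le T$ on this path.

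Let $\pi_T$ be the probability of such a path under $\nu^{\otimes T}$. Lemma \ref{runs} gives $\pi_T\to1$. Given $Q_T$, the optimal action is independent of the path, so any announcement made by time $T$ is wrong with probability at least $1-q$. The error is therefore at least $(1-2\epsilon)^T\pi_T(1-q)$. Since $1-q>\delta$, this exceeds $\delta$ if we first take $T$ large and then $\epsilon$ small. \qed

\subsection{Proof of Theorem \ref{all}}\label{p4}

\paragraph{Part (i).} Let $\iota_t$ be the index of the smallest $U_j$ in $J_t=\{t+2,\dots,t+n(t)\}$. If $A^*\notin\bigcup_{j\in J_t}B_j$, then $A^*\notin B_{\iota_t}$. The indices $\iota_t$ are functions of the sequence $(U_j)$. We condition on this sequence and apply \eqref{hind} once to each distinct index. The probability in \eqref{unif} is then at most
\begin{equation}\label{distinct}
\Ex[U_{\iota_{t_0}}]+\sum_{t>t_0}\Ex[U_{\iota_t};\,\iota_t\ne\iota_{t-1}].
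\end{equation}
The first term equals $1/n(t_0)$.

Fix $t>t_0$ and let $\Delta=n(t)-n(t-1)$. The set $J_{t-1}\cup J_t=\{t+1\}\cup J_t$ has $n(t)$ elements. The position of the smallest $U_j$ in it is uniform and independent of the order statistics. We have $\iota_t=\iota_{t-1}$ unless this position is $t+1$ or one of the $\Delta+1$ elements of $J_t\setminus J_{t-1}$. In the first case $U_{\iota_t}$ is the second smallest value, and in the second case it is the smallest. Hence
\[
\Ex[U_{\iota_t};\,\iota_t\ne\iota_{t-1}]=\frac{2+(\Delta+1)}{n(t)(n(t)+1)}\le\frac3{n(t)^2}+\frac1{n(t-1)}-\frac1{n(t)}.
\]
Summing in \eqref{distinct} proves \eqref{unif}. If $\sum_tn(t)^{-2}<\infty$, the bound tends to $0$ as $t_0\to\infty$, which gives the almost sure statement.

\paragraph{Part (ii).} We use L\'evy's extension of the Borel--Cantelli lemma.

\begin{named}{Theorem 4.3.4 of \cite{d19}}
Let $(\Gc_j)$ be a filtration with $\Gc_0$ trivial, and let $G_j\in\Gc_j$. Up to a null set, $G_j$ occurs infinitely often if and only if $\sum_j\Prob(G_j\mid\Gc_{j-1})=\infty$.
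\end{named}

Define $t_1=1$, $n_j=n(t_j)$ and $t_{j+1}=t_j+n_j$. Since $n$ is nondecreasing,
\begin{equation}\label{div}
\sum_j\frac1{n_j}\ge\sum_j\sum_{t=t_j}^{t_{j+1}-1}\frac1{n(t)^2}=\infty.
\end{equation}
Write $D_j=\beta_{2j-1}$. Let $\Prob$ be the law in the problem of Lemma \ref{lock} with
\[
q_{2j-1}=\frac1{n_j+1},\qquad\rho_{2j-1}=t_{j+1}\qquad(j\ge1).
\]
This is the problem in the statement. For each $j$, let $\Prob_j$ be the law in the problem that differs from it only in having $\rho_{2j-1}=t_j$, so that $D_j(A^*)$ is revealed one block earlier. Fix an observer with constant $L$, and recall that $C_{t_j}$ is a function of $A_1,\dots,A_{t_{j+1}}$.

Under $\Prob_j$, the agent knows the first $2j$ digits at time $t_j$. For odd positions this holds by construction, and for even $i\le2j$ we have $\rho_i\le\log_2(2j)\le j\le t_j$. By \eqref{lag} and \eqref{sep},
\[
\diam C_{t_j}\le\tfrac32L\,3^{-(2j+1)^2}\qquad\Prob_j\text{-a.s.}
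\]
Two points of $K$ with different values of $D_j$ are at distance at least $\frac123^{-(2j-1)^2}$. So for all $j$ beyond some $j_0(L)$, it holds $\Prob_j$-almost surely that
\begin{equation}\label{pure}
D_j\text{ takes at most one value on }C_{t_j}\cap K.
\end{equation}

We now transfer \eqref{pure} to $\Prob$. Let $E_j$ be the event that $D_j(A_t)=0$ for all $t_j<t\le t_{j+1}$. By Lemma \ref{lock}(c), the path $(A_1,\dots,A_{t_{j+1}})$ has the same law under $\Prob(\cdot\mid E_j)$ as under $\Prob_j(\cdot\mid D_j(A^*)=0)$. Indeed, under both laws the digit $D_j(A_t)$ is drawn afresh up to time $t_j$ and is zero for the rest of the path. The other digit positions are independent of this one and have the same law in both problems. Since both conditioning events have positive probability, \eqref{pure} holds $\Prob$-almost surely on $E_j$ for $j>j_0(L)$.

Let $G_j$ be the event that no $a\in C_{t_j}\cap K$ has $D_j(a)=D_j(A^*)$. On this event $A^*\notin C_{t_j}$. It belongs to
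\[
\Gc_j=\sigma\big(A_1,\dots,A_{t_{j+1}},\,D_1(A^*),\dots,D_j(A^*)\big),
\]
because projections of Borel sets are universally measurable.

Under $\Prob$, the event $E_j$ is independent of $\Gc_{j-1}$. Also, $D_j(A^*)$ is independent of $\Gc_{j-1}\vee\sigma(A_1,\dots,A_{t_{j+1}})$, and takes each of its two values with probability at least $1/(n_j+1)$. On $E_j$, the observer has excluded one of these values by \eqref{pure}. Therefore, for $j>j_0(L)$,
\[
\Prob(G_j\mid\Gc_{j-1})\ge\frac{\Prob(E_j)}{n_j+1}=\frac1{n_j+1}\Big(1-\frac1{n_j+1}\Big)^{n_j}\ge\frac1{e\,(n_j+1)}.
\]
By \eqref{div}, these probabilities have an infinite sum. Hence almost surely infinitely many $G_j$ occur. \qed

\end{document}
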